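# Optimal recovery and limit laws for smooth clusters under a perimeter-penalized spatial scan statistic

Claude

*Autonomous unpublished manuscript*

A spatial scan statistic with circular or elliptic windows cannot recover a cluster of another shape. We study the scan over planar sets of every shape, with a penalty proportional to the perimeter times the population size $n$. Cases form a Poisson process whose rate is raised by a fixed factor on the cluster, and each case is spread over a disc of vanishing radius. The cluster has a $C^2$ boundary, but it may be nonconvex, disconnected or have holes. We identify a positive threshold for the penalty coefficient. Above it, the detected cluster is inconsistent. Below it, the detected cluster converges at rate $n^{-2/3}$ in symmetric difference and $(\log n/n)^{2/3}$ in Hausdorff distance. These are the minimax rates under a rolling disc condition. If, in addition, the boundary is $C^3$ and the population density is $C^2$, then the detected population, the misclassified population and the penalized likelihood ratio against the true cluster are jointly asymptotically normal. For $C^6$ boundaries, this gives a confidence interval of relative width $n^{-5/6}$ for the population of the cluster.

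*Keywords:* asymptotic distribution; irregular clusters; minimax rate; perimeter penalty; regeneration; spatial scan statistics

## 1. Introduction

After a scan test has rejected, an investigator wants to know where the cluster lies and how many people live in it. The spatial scan statistic [18] answers with the candidate of largest likelihood ratio, called the detected cluster. Much of the theory concerns the test rather than this estimate (e.g., [1,23]). Zhang and Lin [25] studied the estimate on a fixed map with a fixed finite collection of candidates. They showed that it is consistent if the true cluster is a candidate, and that otherwise it settles on a best fitting wrong one. They also stressed the need to distinguish a cluster of arbitrary shape from regular windows.

The natural remedy is a much larger collection [2]. An unrestricted scan follows the noise, however, so candidates with long boundaries are penalized in practice [13]. In this paper, we ask whether a scan with a perimeter penalty finds the true shape, how accurately it does so, and how its error is distributed.

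A fixed map carries no information below the scale of its units, so we use the point version of the model. Let the study area $S\subset\mathbb R^2$ have known population density $n\rho$, where $\int\rho=1$. Write $\rho(C)=\int_C\rho$ and $n_C=n\rho(C)$. Let $T$ be the true cluster. The cases form a Poisson process with intensity $n\rho\theta$, where $\theta=\theta_1$ on $T$ and $\theta=\theta_0$ elsewhere. The set $T$ and the rates $\theta_1>\theta_0>0$ are unknown.

A single point has neither area nor perimeter, so it could be added to a candidate at no cost. We therefore spread each case uniformly over a disc of radius
$$a=(\log n)^3/n,$$
which is far below the attainable resolution. Let $Y_C$ be the resulting mass in $C\cap S$, and let $Y$ be the number of cases. Define
$$\log\Lambda_C=Y_C\log\frac{Y_C}{n_C}+(Y-Y_C)\log\frac{Y-Y_C}{n-n_C}-Y\log\frac Yn \tag{1.1}$$
if $Y_C>Yn_C/n$, and $\log\Lambda_C=0$ otherwise. Let $\mathcal C$ consist of all Borel sets of finite area and finite perimeter $P(C)$ that satisfy the customary restriction $n_C\le n/2$. For a constant $\beta>0$, the detected cluster is any
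$$\hat C\in\arg\max_{C\in\mathcal C}\{\log\Lambda_C-\beta nP(C)\}. \tag{1.2}$$
This is a Poisson form of the Chan–Vese criterion [12]. For given rates, and without the population restriction, the maximization has an exact convex relaxation [11].

The rate $n^{-2/3}$ for twice differentiable boundaries is classical. It is attained by estimators built on a smoothness class [17,21]; see [16,24] for recent work on rates for boundaries and anomalous regions. A perimeter penalty involves only one derivative. The general risk bounds for the related total variation estimator on a planar grid have order $n^{-1/2}$, up to logarithms [15]. In deterministic imaging, a perimeter penalty is known to leave smooth sets unchanged [10], and level lines are stable under small perturbations [9]. Limit laws are available for convex hulls, where there are no cases outside the set [8,14], and there the volume can be estimated at the optimal rate [4]. They are also available for convex level sets of a continuous density in a cube root regime [6]. We know of no earlier proof that a perimeter-penalized estimate attains the rate $n^{-2/3}$, and of no limit law for such an estimate.

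We prove the following for clusters with $C^2$ boundaries, under the conditions listed in Section 2.

- There is a threshold $\beta^*(T)>0$ such that $\hat C$ is consistent if $\beta<\beta^*(T)$ and inconsistent if $\beta>\beta^*(T)$.
- Below the threshold, $\hat C$ attains the minimax rates in symmetric difference and in Hausdorff distance, with no extra logarithmic factor. One sufficiently small $\beta$ serves all clusters with a given rolling radius.
- Below the threshold, and with one more derivative of the boundary and the density, a central limit theorem holds. It covers the detected population, the misclassified population and the penalized likelihood ratio. Their biases have order $n^{1/3}$ and their fluctuations have order $n^{1/6}$.

Several ideas are adapted from elsewhere. Exact preservation of a smooth set goes back to [10], and parabolic rescaling is standard for convex hulls [8,14]. Special Poisson configurations are used to pin action minimizers in [3]. Our renewal construction follows [22], and our treatment of near ties is an isolation argument in the spirit of [5].

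Section 2 contains the statements and proofs. Section 3 applies them to inference about the cluster, and Section 4 concludes.

## 2. Main result

We let $n\to\infty$. Put $\nu(C)=\int_C\theta\rho$. Let $I(C)$ be the value of $\log\Lambda_C$ when $(Y_C,n_C,Y,n)$ is replaced by $(\nu(C),\rho(C),\nu(S),1)$, and define
$$\beta^*(T)=\inf\left\{\frac{I(T)-I(C)}{P(T)-P(C)}:\ C\in\mathcal C,\ P(C)<P(T)\right\}. \tag{2.1}$$
We use the following conditions.

(a) $S$ is the closure of a bounded Lipschitz domain. The density $\rho$ is positive and Lipschitz on $S$ and zero elsewhere. None of $S,\rho,\theta_0,\theta_1,\beta$ depends on $n$.

(b) $T\in\mathcal T_r$ for a fixed $r>0$. Here $\mathcal T_r$ consists of the nonempty compact sets $T\subset S$ with $C^2$ boundary such that $\operatorname{dist}(T,\partial S)\ge r$, $\rho(T)\le 1/2-r$, and every boundary point is touched by an open disc of radius $r$ inside $T$ and by one outside $T$.

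(c) $\beta<\beta^*(T)$.

(d) $T$ is fixed, $\partial T$ is $C^3$, and $\rho$ is $C^2$ near $\partial T$.

A maximizer in (1.2) exists. Indeed, intersecting with a disc that contains $S$ does not lower the criterion. Within that disc, sets of bounded perimeter are $L^1$ compact, $\log\Lambda_C$ is $L^1$ continuous, and $P$ is lower semicontinuous. Our statements hold for all maximizers, after modification on a null set.

We write w.h.p. for "with probability tending to one" and $\lesssim$ for inequality up to a constant. In Sections 2.1 and 2.2, all constants and limits under (c) are uniform over $\{T\in\mathcal T_r:\beta^*(T)\ge\beta'\}$, for any fixed $\beta'>\beta$.

### 2.1. Consistency

Let $z$ be the signed distance to $\partial T$, positive outside $T$, and put $\zeta=(1-2|z|/r)_+\nabla z$. Let $e_C$ be the outer unit normal on the reduced boundary of $C$, and let $\rho_{\min}=\min_S\rho$.

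**Lemma 2.1.** *Assume* (a) *and* (b). *For every $C\in\mathcal C$,*
$$I(T)-I(C)\ge\frac{(\theta_1-\theta_0)^2\rho(T)^2}{2\theta_1}\,\rho(C\triangle T), \tag{2.2}$$
$$0\le\int_{\partial C}(1-\zeta\cdot e_C)\le P(C)-P(T)+\frac{4\rho(C\triangle T)}{r\rho_{\min}}. \tag{2.3}$$
*Consequently $\beta_r:=\inf_{T\in\mathcal T_r}\beta^*(T)>0$.*

**Proof.** Let $\bar\theta=\nu(S)$. If $\nu(C)>\bar\theta\rho(C)$, let $\vartheta$ equal the $\rho$-average of $\theta$ on each of $C$ and its complement. Otherwise let $\vartheta=\bar\theta$. Then
$$I(T)-I(C)=\int\{\theta\log(\theta/\vartheta)-\theta+\vartheta\}\rho\ge\frac1{2\theta_1}\int(\theta-\vartheta)^2\rho.$$
On $C\setminus T$ we have $\vartheta-\theta\ge\bar\theta-\theta_0$. On $T\setminus C$ we have $\theta-\vartheta\ge\theta_1-\bar\theta$. Both bounds are at least $(\theta_1-\theta_0)\rho(T)$, which gives (2.2).

Next, $|\zeta|\le1$, $|\operatorname{div}\zeta|\le(4/r)1_S$ and $\int_T\operatorname{div}\zeta=P(T)$. The divergence theorem gives (2.3). The last claim follows because $\rho(T)\ge\pi r^2\rho_{\min}$. □

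**Lemma 2.2.** *Assume* (a) *and* (b). *W.h.p., every disc $O$ of radius $p\le1$ and every $C\in\mathcal C$ satisfy*
$$Y_O+n_O\lesssim np^2+\min(1,p^2/a^2)\log n, \tag{2.4}$$
$$\left|\frac{Y_C}n-\nu(C)\right|\lesssim\frac{1+P(C)}{\log^2n},\qquad\left|\frac{\log\Lambda_C}n-I(C)\right|\lesssim\frac{1+P(C)}{\log n}. \tag{2.5}$$

**Proof.** W.h.p., every square in a grid of mesh $(\log n/n)^{1/2}$ contains $O(\log n)$ cases. This gives (2.4) for $p\ge a$. It also bounds the density of the spread cases by $O(a^{-2}\log n)$, which gives (2.4) for $p<a$.

By approximation, it suffices to prove the first bound in (2.5) for sets bounded by finitely many smooth Jordan curves. Let $h=n^{-1/4}$. By (2.4), deleting a boundary curve of length $p<h$ changes $Y_C$ and $n\nu(C)$ by $O(np/\log^2n)$. The remaining curves meet $O(P(C)/h)$ squares of a grid of mesh $h$, each of mass $O(nh^2)$. Finally, the sum of $|Y_Q-n\nu(Q)|$ over the squares $Q$ has expectation $O(n^{3/4})$. These estimates prove the first bound.

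For the second, the one-sided statistic is obtained by substituting $\max(Y_C,Yn_C/n)$ for $Y_C$ in (1.1). This substitution and its counterpart for $\nu$ preserve the first bound, since $Y/n-\nu(S)=O_p(n^{-1/2})$. The density bound gives $Y_C/n_C\lesssim n$. Now suppose $q\le1$, $0\le y,y'\lesssim nq$ and $|y-y'|\le\delta$. Integrating the derivative gives
$$|y\log(y/q)-y'\log(y'/q)|\lesssim\delta\log n+\sqrt\delta.$$
Apply this to each term of (1.1), divided by $n$. □

**Theorem 2.1.** *Assume* (a) *and* (b). *If $\beta<\beta^*(T)$, then $\rho(\hat C\triangle T)\xrightarrow{P}0$ and $P(\hat C)\xrightarrow{P}P(T)$. If $\beta>\beta^*(T)$, then $\rho(\hat C\triangle T)$ exceeds a positive constant w.h.p.*

**Proof.** Comparison with the empty set in (2.5) shows that $P(\hat C)$ is bounded w.h.p. Hence, w.h.p.,
$$I(\hat C)-\beta P(\hat C)\ge\sup_{C\in\mathcal C}\{I(C)-\beta P(C)\}-O(1/\log n). \tag{2.6}$$
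Put $\delta_n=I(T)-I(\hat C)\ge0$. By (2.1), $P(T)-P(\hat C)\le\delta_n/\beta^*$.

If $\beta<\beta^*$, then (2.6) gives $(1-\beta/\beta^*)\delta_n\lesssim1/\log n$ and $P(\hat C)-P(T)\lesssim1/\log n$. Lemma 2.1 gives the first claim.

If $\beta>\beta^*$, the supremum in (2.6) strictly exceeds the value at $T$. Then $P(T)-P(\hat C)$ exceeds a positive constant w.h.p., and (2.3) gives the second claim. □

### 2.2. Optimal rates of convergence

We now assume (a)–(c). Let $s$ denote arclength on $\partial T$ and $\kappa(s)$ the curvature, taken positive for a disc. Write $\rho(s)$ for the density on $\partial T$, and put
$$w=\log(\theta_1/\theta_0),\qquad\tau=\frac{\theta_1-\theta_0}w,\qquad t(s)=\tau+\frac{\beta\kappa(s)}{w\rho(s)}.$$
The set $T$ maximizes $I-\beta^*P$. Its first variation under an outward displacement $\varphi\ge0$ is $\int\{w(\theta_0-\tau)\rho-\beta^*\kappa\}\varphi\,ds$, which must be nonpositive. Together with the inward variation, this gives $\theta_0\le\tau+\beta^*\kappa/(w\rho)\le\theta_1$. Since $\theta_0<\tau<\theta_1$ and $\beta<\beta^*$, there is $\gamma\in(0,1/4)$ with
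$$\theta_0+3\gamma\le t(s)\le\theta_1-3\gamma. \tag{2.7}$$

Let $\hat\theta_0,\hat\theta_1$ be the fitted rates for $\hat C$, and define $\hat w,\hat\tau$ from them. By Theorem 2.1 and (2.5), $\delta_\theta:=|\hat\theta_0-\theta_0|+|\hat\theta_1-\theta_1|\xrightarrow{P}0$. The set and its fitted rates maximize the penalized likelihood jointly. Therefore $\hat C$ also maximizes
$$J(C)=Y_C-\hat\tau n_C-(\beta n/\hat w)P(C) \tag{2.8}$$
over $\mathcal C$. By (b), the restriction $n_C\le n/2$ does not affect the small modifications used below.

**Lemma 2.3.** *W.h.p., $\hat C$ is obtained from $T$ by moving its boundary to a $C^1$ graph $z=\hat z(s)$, and $\sup(|\hat z|+|\hat z'|)\xrightarrow{P}0$. The tangent of $\partial\hat C$ is Lipschitz. Its curvature is at least $-\hat\tau\hat w\rho/\beta$, with equality away from the discs of the cases.*

**Proof.** We use the following regularity theorem [20, Theorems 21.8 and 28.1]. Suppose that no modification of a planar set within a small disc lowers its perimeter by more than a constant times the modified area. Then its boundary is a $C^1$ curve.

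For each $n$, this applies to $\hat C$ by (2.8). First variation shows that the curvature is bounded and has the stated value away from the discs. An outward variation cannot decrease $Y_C$, which gives the stated inequality everywhere.

We need a modulus of continuity for the tangent that is uniform in $n$. Take a boundary arc of small length $p$, whose chord has length $p'$. Reverse membership in $\hat C$ at the points about which the arc and chord wind an odd number of times. This lowers the perimeter by at least $p-p'$ and changes the set only within a disc of radius $p$. By (2.4) and (2.8),
$$1-p'/p\lesssim\psi(p):=p+\frac{\min(a/p,\,p/a)}{\log^2n}.$$
In particular, the length of every closed boundary curve exceeds a positive constant.

The mean unit tangent of the arc has norm $p'/p$, so the mean square deviation of the tangent from it is $O(\psi(p))$. The mean tangent of either half of the arc thus differs from it by $O(\psi(p)^{1/2})$. Summing over successive halvings, the tangent oscillates by $O(\sqrt p+1/\log n)$ on the arc.

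By (2.3) and Theorem 2.1, the integral of $1-\zeta\cdot e_{\hat C}$ over $\partial\hat C$ tends to zero. The oscillation bound makes this convergence uniform. Hence $z\to0$ and $e_{\hat C}\cdot\nabla z\to1$ uniformly on $\partial\hat C$. Since also $\rho(\hat C\triangle T)\to0$, the two sets agree outside a shrinking neighborhood of $\partial T$. Every normal segment through that neighborhood crosses $\partial\hat C$ transversally, and always outward. It therefore crosses exactly once. □

There are boundedly many boundary curves, and we treat them one at a time. Introduce the coordinates
$$x=\int_0^s\{nw\rho(s')^2/\beta\}^{1/3}ds',\qquad y=\{n^2\beta\rho(s)/w\}^{1/3}z. \tag{2.9}$$
The curve becomes a circle of length $L\asymp n^{1/3}$, and $\partial\hat C$ becomes a graph $y=u(x)$ with $u=o_p(n^{2/3})$ and $u'=o_p(n^{1/3})$. Population measure becomes $\{1+O(n^{-2/3}|y|)\}\,dx\,dy$. We also regard $t$ as a function of $x$.

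The length element of a graph $z(s)$ is
$$\sqrt{(1+\kappa z)^2+z'^2}=1+\kappa z+\frac{z'^2}{1+\kappa z+\sqrt{(1+\kappa z)^2+z'^2}}.$$
Let $C_v$ be the set obtained from $T$ by moving this boundary curve to a Lipschitz graph $v$, with $v=o(n^{2/3})$ and $v'=o(n^{1/3})$. Substituting (2.9) gives
$$J(C_v)-J(T)=Y_{C_v}-Y_T-\int G(v)\,dx,$$
where $G(v)$ depends on $x$, $v(x)$ and $v'(x)$, and
$$\left|G(v)-tv-\tfrac12v'^2\right|\lesssim\{\delta_\theta+n^{-1/3}(|v|^{1/2}+|v'|)\}(|v|+v'^2). \tag{2.10}$$
If the disc of a case $(x,y)$ meets such a graph, then
$$|y-v(x)|\lesssim n^{-1/3}\log^3n. \tag{2.11}$$

Cut the circle into columns $[j,j+1)$. Let $N_j(A)$ count the cases in column $j$ with height in $A$, and define
$$\xi_j=\sup_{y\ge0}\{N_j((1,y])-(\theta_0+\gamma)y\}+\sup_{y\ge0}\{(\theta_1-\gamma)y-N_j([-y,-1))\}. \tag{2.12}$$
The last column is given a width in $[1,2)$, and its two slopes are multiplied by that width. The suprema are restricted to $y\le cn^{2/3}$, with $c$ so small that the intensities are within $\gamma/2$ of $\theta_0$ above the axis and of $\theta_1$ below it. It will matter that $\xi_j$ ignores the cases with $|y|\le1$.

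The $\xi_j$ are independent and nonnegative. They have uniform exponential tails, by the exponential maximal inequality for a Poisson process with drift. Choose $K$ and $c_0>0$ such that $Ee^{c_0(\xi_j-K)}\le1/2$. Let $\Xi(x)$ be the maximum of zero and the sums $\sum(\xi_j-3K)$ over runs of consecutive columns containing $x$. A union bound gives
$$\Pr\{\Xi(x)>h\}\lesssim e^{-c_0h}. \tag{2.13}$$

**Lemma 2.4.** *W.h.p., $|u(x)|^{3/2}\lesssim1+\Xi(x)$ for all $x$. The constant depends only on $\theta_0,\theta_1,\gamma$ and $K$.*

**Proof.** W.h.p., the error in (2.10) is at most $\gamma(|v|+v'^2)$ for $u$ and for the competitors below. Let $H\ge3$ be a constant to be chosen. Suppose $|u(x)|>H$, and let $U$ be the component of $\{|u|>H\}$ containing $x$. Put
$$A=\int_U|u|,\qquad F=\int_Uu'^2.$$
Let $d$ be the distance to the complement of $U$, with $d=\infty$ if $U$ is the whole circle. On $U$, replace $u$ by $v=\max(2,H-d)$ if $u>0$, and by $v=\min(0,d-H)$ if $u<0$. Then $\int_U|G(v)|\lesssim H^2+|U|$. The sums below run over the columns meeting $U$ and their neighbors, and the implied constants do not depend on $H$.

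Let $\mu$ be the mass between the graphs of $u$ and $v$. If $u>0$, optimality and (2.7) give
$$(\theta_0+2\gamma)A+F/4\le\mu+O(H^2+|U|).$$
By (2.11), a case contributing to $\mu$ has height in $(1,u+1]$. In any column, the oscillation of $u$ is at most the integral of $|u'|$ over that column. Hence (2.12) gives
$$\mu\le\sum\xi_j+(\theta_0+\gamma)A+O\Big(\int_U|u'|+|U|+H\Big).$$

If $u<0$, optimality gives
$$\mu+F/4\le(\theta_1-2\gamma)A+O(H^2+|U|).$$
Counting only the columns on which $v=0$, we obtain
$$\mu\ge(\theta_1-\gamma)A-\sum\xi_j-O\Big(\int_U|u'|+|U|+H^2+H^{3/2}F^{1/2}\Big).$$
The last two terms bound $\int|u|$ over the part of $U$ within distance $H+2$ of its ends.

In both cases, $\int_U|u'|\le(|U|F)^{1/2}$ and Young's inequality give
$$\gamma A+F/8\le\Xi(x)+O(|U|+H^3).$$
Since $A\ge H|U|$, a large constant $H$ yields $A+F\lesssim1+\Xi(x)$. By (2.13), $\max\Xi\lesssim\log n$ w.h.p., so $U$ is not the whole circle. Integrating from an endpoint of $U$,
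$$|u(x)|^{3/2}\le H^{3/2}+\tfrac32\int_U|u|^{1/2}|u'|\le H^{3/2}+A+F.\qquad\square$$

**Theorem 2.2.** *Assume* (a)–(c), *and let $d_H$ denote Hausdorff distance. Then*
$$\rho(\hat C\triangle T)=O_p(n^{-2/3}),\qquad d_H(\partial\hat C,\partial T)=O_p\{(\log n/n)^{2/3}\},\qquad\delta_\theta=O_p(n^{-1/2}).$$
*If $\beta<\beta_r$, these bounds hold uniformly over $\mathcal T_r$. For all sufficiently small $r$, no estimator satisfies either of the first two bounds with $o_p$ in place of $O_p$ uniformly over $\mathcal T_r$, even if the rates are known.*

**Proof.** Lemma 2.4 and (2.13) give $\int|u|=O_p(n^{1/3})$ and $\max|u|=O_p(\log^{2/3}n)$. These are the first two bounds. The band $|y|\le\log n$ contains $O_p(n^{1/3}\log n)$ cases. So the fitted rates for $\hat C$ and for $T$ differ by $O_p(n^{-2/3}\log n)$, which gives the third.

The lower bounds use the standard construction [17]. Start with a disc of radius $2r$ well inside $S$. On $q$ disjoint boundary arcs of length of order $1/q$, allow rescaled copies of a smooth outward bump, of height $cq^{-2}$. For small $c$, all the resulting sets are convex with curvature at most $1/r$, and they belong to $\mathcal T_r$. Each bump has population of order $cnq^{-3}$.

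First take $q=\lceil n^{1/3}\rceil$ and include the bumps by independent fair coin tosses. W.h.p., a positive fraction of the bump regions contain no case. Given the data, the corresponding coins are independent, with probabilities bounded away from zero and one. Any estimator therefore has error at least a constant times $q^{-2}$ w.h.p.

Next take $q=\lceil(n/\log n)^{1/3}\rceil$ and include exactly one bump. The $q$ boundaries are at mutual Hausdorff distances of order $q^{-2}$. For small $c$, the Kullback–Leibler divergences between the models are at most $\frac12\log q$. Fano's inequality completes the proof. □

### 2.3. Asymptotic distribution

We now assume (a)–(d). Write $O^*(\cdot)$ for a bound up to a fixed power of $\log n$. The curvature of a graph $z(s)$ is
$$\frac{\kappa(1+\kappa z)^2+2\kappa z'^2+\kappa'zz'-(1+\kappa z)z''}{\{(1+\kappa z)^2+z'^2\}^{3/2}}.$$
Lemma 2.3 and (2.9) therefore give
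$$u''\le t+O(\delta_\theta+n^{-1/3}|u'|+n^{-2/3}|u|), \tag{2.14}$$
with equality away from the discs of the cases. In particular, w.h.p. $u''\le\theta_1$ everywhere and $u''\ge\theta_0$ away from the discs. Taylor's inequality gives
$$|u'(x)|\le\theta_1+2\max_{|x'-x|\le1}|u(x')|. \tag{2.15}$$
Thus $u$ and $u'$ are $O^*(1)$, and the error in (2.14) is $O^*(n^{-1/3})$.

This suggests a limiting problem. Let $\Pi$ be a Poisson process on $\mathbb R^2$ with intensity $\theta_1$ below the horizontal axis and $\theta_0$ above it. For a constant $t\in(\theta_0,\theta_1)$ and a function $f$ on an interval $[x_0,x_1]$, define the score
$$\Phi_t(f)=\sum_{(x,y)\in\Pi,\ x_0<x\le x_1}\big(1_{\{y\le f(x)\}}-1_{\{y\le0\}}\big)-\int_{x_0}^{x_1}\big(tf+\tfrac12f'^2\big). \tag{2.16}$$
We call the integral the cost of $f$. The *model problem* is to maximize $\Phi_t$ over absolutely continuous functions on $[0,L]$ that vanish at both ends.

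A maximizer $f_L$ exists, because the sum is upper semicontinuous and grows at most linearly in $\max|f|$, while the cost grows quadratically. It satisfies $f_L''\le t$, with equality away from $\Pi$. Choose $\gamma$ so that (2.7) holds for $t$, and define $\xi_j$ from $\Pi$ with unrestricted suprema. The proof of Lemma 2.4 then applies to $f_L$.

We next construct places through which a maximizer is forced to pass. Fix large integers $D,M$ and a small $\sigma>0$. Cell $k$ is the strip $[(2k-1)D,(2k+1)D)\times\mathbb R$. Let $V_k$ be the sum of $\xi_j-K$ over its columns. A cell is *marked* if all its $\xi_j$ are at most $K$ and, in coordinates centered on it, the points of $\Pi$ in $[-D,D)\times(0,D]$ are exactly

- one point in $[-\sigma^2,\sigma^2]\times[1-\sigma,1]$, called the *anchor*, and
- $M$ points in $[-\sigma^2,\sigma^2]\times[1-3\sigma,1-2\sigma]$.

A marked cell $k$ is a *site* if, for all $p\ge1$,
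$$V_{k-1}+\dots+V_{k-p}\le0\quad\text{and}\quad V_{k+1}+\dots+V_{k+p}\le0. \tag{2.17}$$
Number the sites to the right of any fixed point. Let $x_i$ be the center of the $i$th site and $\omega_i$ its centered configuration. Let $\eta_i$ be the possibly empty string of cells between it and the next site, and put $\ell_i=x_{i+1}-x_i$.

**Lemma 2.5.** *An interval of length $h$ contains no site with probability $O(e^{-c\sqrt h})$, for some $c>0$. The sequences $(\omega_i)$ and $(\eta_i)$ are i.i.d. and independent of each other.*

**Proof.** A cell is marked with positive probability. Indeed, $\Pr(\xi_j\le K)>0$, deleting points above height one cannot increase $\xi_j$, and points with heights in $(0,1]$ do not affect it. The $V_k$ are i.i.d. with negative mean and an exponential moment. Hence a cell is a site with positive probability.

Impose (2.17) only for $p\le q$. For $q$ cells spaced $2q+1$ apart, the resulting events are independent. Each differs from the event of being a site with probability $O(e^{-cq})$. This proves the first claim.

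Call a string of cells tame if all its initial and final $V$-sums are nonpositive. Call it irreducible if it is tame and no marked cell splits it into two tame strings. Marked cells have $V\le0$. Therefore $k_1<\dots<k_q$ are consecutive sites exactly when they are marked, the strings between them are irreducible, the left condition in (2.17) holds at $k_1$, and the right condition holds at $k_q$.

These requirements concern disjoint sets of cells. Given them, whether $k_1$ is the first site after a fixed point depends only on cells to its left. The probability of the right condition does not depend on $k_q$. The joint law thus factorizes as claimed. □

Put $B=\log^3n$. On $[0,L)\times[-B^3,B^3]$, the intensities of the cases and of $\Pi$ differ by $O^*(n^{-1/3})$ in $L^1$. We couple the two processes so that they agree there w.h.p. The following also hold w.h.p.:

- the suprema in (2.12) are attained below height $B$;
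- all runs of at least $B/2$ columns have $\sum(\xi_j-3K)<0$;
- the gaps between sites in $[0,L]$ are at most $B$;
- each column has $O^*(1)$ points in the band.

In particular, $\Xi$ may be computed from $\Pi$ at distance more than $B/2+2$ from the ends of $[0,L]$.

**Lemma 2.6.** *The constants $D,M,\sigma$ can be chosen so that the following holds w.h.p. The graph of $u$ meets the disc of the anchor at every site in $[2B,L-2B]$, and $|u'|\le\ell_i-2$ between consecutive such anchors. The same holds for $f_L$ at sites in $[2D,L-2D]$, with discs replaced by points.*

**Proof.** Translate the site to the origin. On either side, the sum of the $\xi_j$ over the first $R$ columns is at most $3KR$. For $R\le D$ this follows from marking. For $R>D$, complete the last cell and use (2.17). Hence $\Xi(x)\le3K(|x|+1)$. Lemma 2.4 and (2.15) give
$$|u(x)|+|u'(x)|\le c_1(1+|x|)^{2/3}, \tag{2.18}$$
where $c_1$ does not depend on $D$, $M$ or $\sigma$. Since $\ell_i\ge2D$, the slope bound follows for large $D$.

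Let $(x^*,y^*)$ be the anchor, and suppose the graph misses its disc. Take $\sigma$ so small that $u$ varies by less than $\sigma/2$ on $[-\sigma^2,\sigma^2]$.

Suppose first that $u(x^*)>y^*$. Then the graph also misses the discs of the other $M$ points. By marking and (2.18), it meets no disc where $|x|\le D-1$ and $u\ge1/2$, so $u''\ge\theta_0$ there. Move from $x^*$ in a direction in which $u$ is nondecreasing. Then $u$ reaches $\theta_0(D-2)^2/2$ within the cell. This contradicts (2.18) for large $D$.

Suppose next that $u(x^*)<y^*$. By (2.10) and (2.18), adding $h(1-|x|)_+$ to $u$ increases $\int G$ by at most $c_2(h+h^2)+o(1)$. Here $c_2$ does not depend on $D$, $M$ or $\sigma$. If $u(x^*)\ge1-4\sigma$, then $h=5\sigma$ gains the whole mass of the anchor. Otherwise the other $M$ discs lie above the graph, and $h=2c_1+4$ gains all of them. For small $\sigma$ and large $M$, both possibilities contradict optimality.

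The argument for $f_L$ is identical. □

The interval between two consecutive anchors is a *block*. In a block with $\ell_i=\ell$, a *chain* is a sequence of points of $\Pi$, called vertices, running from the left anchor to the right anchor. Its abscissae must increase and its difference quotients must lie in $[-\ell,\ell]$. We identify a chain with the function $f$ that joins consecutive vertices by parabolas with $f''=t$. There are finitely many chains, and they satisfy $|f'|\lesssim\ell$ and $|f|\lesssim\ell^2$.

Consider an interior vertex $(x,y)$ at horizontal distances $\Delta_-,\Delta_+$ from its neighbors. Let $y^\circ$ be the height at $x$ of the parabola through those neighbors. The *kink* at the vertex is
$$k=f'(x-)-f'(x+)=(\Delta_-^{-1}+\Delta_+^{-1})(y-y^\circ). \tag{2.19}$$
Integration by parts shows that $k$ is the derivative of the cost with respect to $y$. Deleting the vertex therefore lowers the cost by $k^2/\{2(\Delta_-^{-1}+\Delta_+^{-1})\}$.

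Call a chain *proper* if all its kinks are nonnegative. A chain of maximal score is proper, since deleting a vertex with negative kink raises $f$ and lowers the cost.

In the next lemma, $B$ is any sufficiently large number. For a block with $\ell_i\le B$, put $Q=[x_i-2B,x_i+2B]\times[-B^3,B^3]$. Call the block *$\varepsilon$-ambiguous* if either of the following holds.

(i) Two points of $\Pi\cap Q$ have abscissae within $\varepsilon$, or one point is within vertical distance $\varepsilon$ of the parabola with second derivative $t$ through two others.

(ii) Two distinct proper chains have scores within $\varepsilon$ of the maximum.

**Lemma 2.7.** *For each $t$, the probability that a given cell is a site starting an $\varepsilon$-ambiguous block with $\ell_i\le B$ is $O(B^c\varepsilon^{2/3})$, where $c$ is an absolute constant.*

**Proof.** We use the Mecke formula [19]. It expresses the expected sum over tuples of distinct Poisson points as an integral over added points against the intensity. All moments of $\#(\Pi\cap Q)$ are polynomially bounded in $B$. Thus (i) has probability $O(B^c\varepsilon)$.

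Suppose (ii) holds and (i) does not. Put $\delta=\varepsilon^{1/3}$; we may assume that $B\delta^2$ is small. Call a vertex private if it belongs to exactly one of the two chains. There are three cases.

*Case 1: there is exactly one private vertex, and its kink is below $\delta$.* The kink is positive, since (i) fails. Deleting the vertex lowers the chain, loses at least one point, and saves at most $B\delta^2$ in cost. The two scores then differ by more than $\varepsilon$, a contradiction.

*Case 2: two private vertices have kinks below $\delta$.* Fix the abscissae and the other neighbors. By (2.19), the two kinks are affine functions of the two heights. If the vertices are not adjacent in one chain, the matrix of this map is diagonal. If they are adjacent, its determinant is $b_1b_2+b_2b_3+b_1b_3$, where the $b_j$ are the reciprocals of the three horizontal distances. In both situations the determinant is at least a constant times $B^{-2}$. Summing over the at most six points involved gives probability $O(B^c\delta^2)$.

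*Case 3: a private vertex $(x,y)$ has kink at least $\delta$.* Fix $x$ and all other points of $\Pi$. Take a union over the integer $\ell$, the two anchors, the two neighbors of the vertex, and the edge spanning $x$ in the other chain.

Among chains using that edge, the best score is a constant plus an integer depending on $y$. Among chains using the vertex with those neighbors, the best score is a constant plus such an integer, minus the cost of the two adjacent edges. The constants do not depend on $y$, because the remaining pieces of a chain are optimized separately. The integers are bounded by $\#(\Pi\cap Q)$.

These two best scores differ by at most $\varepsilon$. On the half-line of relevant $y$, the cost has derivative at least $\delta$. So $y$ is confined to a set of measure $O(\#(\Pi\cap Q)\,\varepsilon/\delta)$, and this case has probability $O(B^c\varepsilon/\delta)$. □

In particular, the optimal chain $f$ in block $i$ is almost surely unique. Define
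$$W_i(t)=\Big(\int f,\ \int|f|,\ \Phi_t(f)\Big).$$
This is a function of $(\omega_i,\eta_i,\omega_{i+1})$. By Lemma 2.5, the sequence $(W_i(t),\ell_i)$ is stationary and 1-dependent, with moments of all orders. Put
$$m=\frac{EW_1(t)}{E\ell_1},\qquad U_i(t)=W_i(t)-m\ell_i,\qquad\Sigma=\frac{E(U_1U_1^\top+U_1U_2^\top+U_2U_1^\top)}{E\ell_1}.$$

**Lemma 2.8.** *As $L\to\infty$ in the model problem,*
$$L^{-1/2}\Big\{\Big(\int f_L,\int|f_L|,\Phi_t(f_L)\Big)-Lm\Big\}\xrightarrow{D}N(0,\Sigma). \tag{2.20}$$
*Hence $m$ and $\Sigma$ depend only on $(\theta_0,\theta_1,t)$. They are locally Hölder continuous of order $3/5$, and $m_2$, $\Sigma_{11}$ and $\Sigma_{33}$ are positive. Also, $t\mapsto U_1(t)$ is continuous in $L^2$.*

**Proof.** By Lemma 2.6, the restriction of $f_L$ to each interior block is a chain. It is the optimal chain, since every chain is a competitor. The two end pieces contribute $O_p(1)$, by the height bound in (2.18) and comparison with a linear function. The functional central limit theorem for stationary, 1-dependent, square integrable sequences [7, Section 19] and the renewal law of large numbers now give (2.20).

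For continuity, keep $K,D,M,\sigma$ and the slopes in (2.12) fixed on a small neighborhood of the parameter. The preceding proofs remain valid there. Take two parameters at distance $\Delta$, and use $B=\log^3(1/\Delta)$. Couple their processes to agree on $[-4B,4B]\times[-B^3,B^3]$, except with probability $O(B^4\Delta)$.

By the tail bounds above, outside a further event of probability $O(\Delta)$, this box determines whether cell $0$ is a site and determines the next two blocks. If these blocks are not $B^c\Delta$-ambiguous for a large constant $c$, their optimal chains have the same vertices for both parameters. Indeed, the failure of (i) preserves the counts and the signs of the kinks, and costs change by $O(B^3\Delta)$. In that event the vectors $W$ also differ by $O(B^3\Delta)$. Lemma 2.7 and Hölder's inequality show that the first and second moments change by $O(\Delta^{3/5})$. The same argument gives $L^2$ continuity in $t$.

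Clearly $m_2>0$. Given all the $\omega_i$, the $U_i$ are independent. Hence
$$\Sigma_{jj}\,E\ell_1\ge E\operatorname{Var}(U_{1,j}\mid\omega_1,\omega_2).$$
With positive probability, the optimal chain has a vertex in $\eta_1$. To see this, let $\eta_1$ be one cell with the marked pattern, but with a smaller $\sigma$ and with $M$ replaced by a very large $M'$. Require that the three cells contain no other point above the axis within reach of a chain, and boundedly many below it. A chain with no vertex in the middle cell passes below the $M'$ points when $D$ is large. For large $M'$, it is beaten by the chain through the three top points.

For each choice of vertices, $\int f$ is a nonconstant affine function of the height of a vertex in $\eta_1$. The score is an integer plus a nonconstant quadratic function of that height. The points of $\eta_1$ have an absolutely continuous law, and $\ell_1$ is discrete. So the conditional laws of $U_{1,1}$ and $U_{1,3}$ have a nonatomic part with positive probability, and the displayed bound is positive. □

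Let
$$R_n=\{\log\Lambda_{\hat C}-\beta nP(\hat C)\}-\{\log\Lambda_T-\beta nP(T)\},$$
and define
$$(m_T,\Sigma_T)=\int_{\partial T}(m,\Sigma)\big(\theta_0,\theta_1,t(s)\big)\left\{\frac{w\rho(s)^2}{\beta}\right\}^{1/3}ds. \tag{2.21}$$

**Theorem 2.3.** *Assume* (a)–(d). *Then*
$$n^{-1/6}\Big\{\big(n_{\hat C}-n_T,\ n_{\hat C\triangle T},\ R_n/w\big)-n^{1/3}m_T\Big\}\xrightarrow{D}N(0,\Sigma_T).$$
*The first and third limiting variances are positive. Moreover, $n^{2/3}\rho(\hat C\triangle T)\xrightarrow{P}m_{T,2}>0$.*

**Proof.** The fitted rates for $\hat C$ and $T$ differ by $O^*(n^{-2/3})$ w.h.p. A Taylor expansion of the loglikelihood of $T$ at its maximum gives
$$R_n=w\{J(\hat C)-J(T)\}+o_p(1).$$
The three coordinates therefore split, up to $o_p(1)$, into contributions from the boundary curves. We couple distinct curves to independent copies of $\Pi$, so it suffices to treat one.

*Step 1: the detected boundary is close to a chain.* Let $\varepsilon=n^{-1/3}B^{c'}$, with $c'$ large enough that $\varepsilon$ dominates the errors below. Their bounds do not depend on $c'$. Consider a block in $[2B,L-2B]$, and freeze $t$ at $t(x_i)$. This changes $t$ by $O^*(n^{-1/3})$. Suppose the block is not $\varepsilon$-ambiguous.

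List the cases in the block whose discs meet the graph of $u$. By Lemma 2.6, they include both anchors. By (2.11), the failure of (i) and the slope bound in that lemma, they form a chain $f$.

Let $\tilde f$ be the piecewise parabolic interpolant of $u$ at their abscissae. Between consecutive abscissae, (2.14) is an equality except on end intervals of length $O^*(n^{-2/3})$. All slopes are $O^*(1)$. It follows that
$$\max|u-\tilde f|+\max|\tilde f-f|=O^*(n^{-1/3}). \tag{2.22}$$
The function $\tilde f$ minimizes the cost among functions with its values at those abscissae. The abscissae are at least $\varepsilon$ apart, so passing from $\tilde f$ to $f$ changes the cost by $O^*(n^{-1/3})$. By (2.10), the cost of $f$ is therefore at most $\int G(u)+O^*(n^{-1/3})$ on the block.

By the inequality in (2.14), each vertex lies at most $O^*(n^{-1/3})$ below the parabola through its neighbors. Since (i) fails, it lies above that parabola, so $f$ is proper. Likewise, (2.22) and the failure of (i) show that every other case is on the same side of $u$ and $f$.

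*Step 2: this chain is optimal.* Let $g$ be the optimal chain. Let $\varepsilon'$ be a large constant times $n^{-1/3}\log^3n$. Define $v=g+\varepsilon'$ on the block. Outside the block, let $v-u$ decrease linearly to zero over unit distance.

By (2.11), the whole disc of every case of the block on or below $g$ lies below $v$. No case outside the block loses mass. Let $d\ge0$ be the total mass, in the discs of the vertices of $f$, that lies outside $\hat C$. Step 1 and (2.10) give
$$0\ge J(C_v)-J(C_u)\ge\Phi_t(g)-\Phi_t(f)+d-O^*(n^{-1/3}).$$
Since (ii) fails, $f=g$. The same comparison then shows that both $d$ and the difference between $\int G(u)$ and the cost of $f$ are $O^*(n^{-1/3})$. Thus the block contributes $W_i(t(x_i))+O^*(n^{-1/3})$ to the three coordinates. Here we replace $Y_T$ by the number of cases in $T$, at a total error of $O_p(\log^3n)$.

By Lemma 2.7, the expected number of ambiguous blocks is $O^*(n^{1/3-2/9})$. Each of these, and each end piece, contributes $O^*(1)$. Since $1/9<1/6$, the contribution of the curve is
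$$\sum_{0<x_i\le L}W_i(t(x_i))+o_p(n^{1/6}). \tag{2.23}$$

*Step 3: the limit.* By Hölder continuity, w.h.p.,
$$\sum_{0<x_i\le L}m(t(x_i))\,\ell_i=\int_0^Lm(t(x))\,dx+O^*(n^{1/3-1/5}).$$
The error is $o(n^{1/6})$. By (2.9), the integral is this curve's share of $n^{1/3}m_T$. It remains to treat $\sum U_i(t(x_i))$.

As a function of $x/L$, $t$ is fixed and continuous. Approximate it uniformly by a step function $t^\circ$. The position $x_i$ is independent of $(\omega_i,\eta_i,\omega_{i+1})$. Hence the odd terms of
$$\{U_i(t(x_i))-U_i(t^\circ(x_i))\}1_{\{x_i\le L\}}$$
are martingale differences, and so are the even terms. By $L^2$ continuity, the variance of their sum is an arbitrarily small multiple of $L$ when the approximation is fine enough.

For a step function, apply the functional central limit theorem jointly to its finitely many values, together with the renewal law of large numbers. The sum divided by $\sqrt L$ is asymptotically normal, with covariance equal to the average of $\Sigma(t^\circ)$. Refining the steps gives (2.21). The positivity statements follow from Lemma 2.8. □

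## 3. Inference about the cluster

Theorem 2.3 shows that the possible bias of the detected population has larger order than its standard deviation. It can nevertheless be estimated accurately enough to be removed. The functions $m$ and $\Sigma$ do not depend on the study area or on the cluster, and (2.20) expresses them through a problem that can be simulated.

Parametrize each curve of $\partial\hat C$ at constant speed on $[0,1]$, and keep its Fourier frequencies of absolute value at most $n^{1/10}$. Let $\hat m$ and $\hat\Sigma$ be (2.21) evaluated on these smoothed curves with the fitted rates.

**Corollary 3.1.** *Assume* (a)–(d), *and let $\partial T$ be $C^6$. Then*
$$\frac{n_{\hat C}-n^{1/3}\hat m_1-n_T}{n^{1/6}\hat\Sigma_{11}^{1/2}}\xrightarrow{D}N(0,1),\qquad\frac{R_n/\hat w-n^{1/3}\hat m_3}{n^{1/6}\hat\Sigma_{33}^{1/2}}\xrightarrow{D}N(0,1).$$

**Proof.** W.h.p., $\hat z=O^*(n^{-2/3})$ and $\hat z'=O^*(n^{-1/3})$. The length elements of $\partial\hat C$ and $\partial T$ thus have ratio $1+O^*(n^{-2/3})$. With matching starting points, their constant speed parametrizations differ by $O^*(n^{-2/3})$, and so do their Fourier coefficients.

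The smoothed curve therefore differs from the true curve in $C^2$ by
$$O^*(n^{-2/3+3/10})+O\Big(\sum_{k>n^{1/10}}k^{-4}\Big)=O(n^{-3/10}).$$
By Lemma 2.8, $\hat m-m_T$ and $\hat\Sigma-\Sigma_T$ are $O_p(n^{-9/50})=o_p(n^{-1/6})$. Now apply Theorem 2.3. □

The first limit gives a confidence interval for $n_T$ of relative width of order $n^{-5/6}$. The second calibrates a likelihood ratio test that the cluster equals a specified smooth region.

We can also decide whether a given family of windows, such as circles or ellipses, contains the true cluster. Let $\mathcal C_0$ be any such family. Reject it when no member has a boundary within Hausdorff distance $h_n=n^{-2/3}\log n$ of $\partial\hat C$.

**Corollary 3.2.** *Assume* (a) *and $\beta<\beta_r$. The rejection probability tends to zero uniformly over $T\in\mathcal T_r\cap\mathcal C_0$. It tends to one uniformly over those $T\in\mathcal T_r$ whose boundary is at distance more than $2h_n$ from every boundary in $\mathcal C_0$.*

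**Proof.** Use Theorem 2.2 and the triangle inequality. □

## 4. Conclusion

For smooth planar clusters observed through case locations, scanning over all shapes with a perimeter penalty removes the inconsistency found in [25] for misspecified windows. The penalty has the same order as the loglikelihood, yet below the threshold it causes no limiting distortion. Although it involves only the length of the boundary, it yields the optimal rates for boundaries of bounded curvature. With more smoothness, the detected boundary decomposes into nearly independent pieces, which leads to normal limits and confidence intervals.

The results are asymptotic, concern a fixed relative risk, and exclude boundaries with corners. We have not treated the case $\beta=\beta^*(T)$ or a data-driven choice of $\beta$. We have no closed form for $m$ and $\Sigma$, and we have not assessed the approximations numerically. Counts aggregated over coarse units, overdispersion and space–time clusters would need further arguments.
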